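# A polynomial-time algorithm for perceptron cascades of optimal worst-case order on quantized samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cascade of multiplexed dual output perceptrons is known to realize every finite classification task. In this paper its worst-case size on quantized samples is determined up to a constant factor. Fix $\gamma>0$, and let $N\ge q^{1+\gamma}$ distinct samples be given in $\{0,\dots,q-1\}^n$, where $q\ge2$ and $n$ are arbitrary. For any desired outputs, a randomized algorithm reaches zero error with $O_\gamma(N\log q/\log^2N)$ neurons in expected polynomial time. For every such $N$ and $q$, some training set requires this order. In particular, any $N$ binary samples are learned with $O(N/\log^2N)$ neurons, whatever their dimension. For real samples whose largest and smallest distances have ratio at most $N^{1-\gamma}$, a cascade of $O_\gamma(N/\log N)$ neurons is shown to exist.

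**Key words:** Discrete perceptron, cascade model, parity machine, constructive method, network size

## 1. Introduction

A single discrete perceptron can fit only a linearly separable training set. Constructive methods, such as sequential learning [1] and CARVE [2], overcome this limit by adding neurons until no error remains. Genç and Güzeliş [3] proposed a cascade in which a multiplexer passes either the output of a neuron or its complement, and the rest of the network learns the selector signal. Their main result, Theorem 2 of [3], states that their algorithm reaches zero error after finitely many steps. It gives no bound on the network size or the running time.

The cascade computes the exclusive-or of its neurons, so it is equivalent to a parity machine. For $N$ binary samples, the tilinglike construction of Biehl and Opper [4] needs at most $N$ neurons. Buhot and Gordon [5] estimated its typical behavior on random samples by replica and cavity methods, and compared it with the counting bound of Mitchison and Durbin [6]. Other results concern other architectures. One hidden layer of $\lceil N/n\rceil$ neurons suffices for samples in general position in $\mathbb R^n$ [7], a condition that quantized samples often violate. Deeper networks can be much smaller on separated samples [8].

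The closest result is due to Johnston [9], who covered any subset of $\{0,1\}^n$ exactly by $O(2^n/n^2)$ hyperplanes. His hyperplanes are disjoint on the cube, so they give a cascade of $O(2^n/n^2)$ neurons. This has order $N/\log^2N$ when the samples fill a constant fraction of the cube. The guaranteed number of points per hyperplane falls as the set becomes sparse, and it is stated only for sets of at least $2^{127n/128}$ points.

The present paper obtains the order $N/\log^2N$ for *every* binary training set. More generally, it obtains the order $N\log q/\log^2N$ for integer inputs with $q$ levels, provided that $N\ge q^{1+\gamma}$ for a fixed $\gamma>0$. This order is optimal in the worst case, and the condition cannot be weakened to $N\ge q$. The network of [3] is kept, but its pocket algorithm is replaced by a randomized rule with polynomial expected running time.

Two savings are multiplied. A random process lets a pair of neurons correct about $\log N$ errors among the samples sharing an initial string of coordinates. A Sylvester–Gallai theorem of Dvir, Saraf and Wigderson [10] lets the same pair serve about $\log_qN$ such groups at once. The use of affine independence to serve many groups by one hyperplane also appears in Johnston's product construction, as does the adjustment of the block size to the density [9]. The random process is in the spirit of Rödl's nibble [11], with added corrections that keep the errors exactly independent.

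Section 2 fixes the model. Section 3 presents the algorithm, its convergence and the matching lower bound. Section 4 treats example problems, including real-valued samples. Section 5 bounds the running time, and Section 6 concludes the paper.

## 2. Model

Logarithms are binary unless a base is shown, and $[q]=\{0,\dots,q-1\}$. A training set is a set $X\subset\mathbb R^n$ of $N$ points with desired outputs in $\{0,1\}$.

A cascade has neurons $z_j=\operatorname{stp}(g_j(x))$, $1\le j\le K$, where $\operatorname{stp}$ is the unit step and $g_j$ is an affine function with no zero on $X$. Its multiplexers compute $u_{j-1}=\bar u_jz_j+u_j\bar z_j$, starting from $u_K=0$. The output is therefore

$$u_0=z_1\oplus\cdots\oplus z_K. \tag{1}$$

The *error set* of a partly built cascade consists of the samples it misclassifies. These are the samples on which the next selector signal should be 1.

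**Definition 1 (Wedge)** *A wedge of a finite set $V$ is a set $\{x\in V:g(x)g'(x)<0\}$, where $g,g'$ are affine functions with no zero on $V$.*

To *append* a wedge is to add the two neurons given by $g$ and $g'$. A small shift of the constant terms removes any zeros on samples outside $V$. By Eq. (1), the output on $V$ changes exactly on the wedge. The output outside $V$ may also change.

**Definition 2 (Flat)** *A flat of $V$ is its intersection with an affine subspace. A flat is elementary if its points are affinely independent.*

If $x\mapsto w\cdot x$ is injective on $Z$, a *$w$-segment* of $Z$ is a possibly empty set of points that are consecutive in the resulting order.

**Property 1** *Let $V$ be finite.*

- *(a) A wedge of a flat of $V$ is a wedge of $V$.*
- *(b) Let $\pi$ be a coordinate projection, let $\{y_1,\dots,y_k\}$ be an elementary flat of $\pi(V)$, and let $Z_j=V\cap\pi^{-1}(y_j)$ be the fibers over it. If each $B_j$ is a $w$-segment of $Z_j$, for one common $w$, then $B_1\cup\dots\cup B_k$ is a wedge of $V$.*
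- *(c) Every subset of an elementary flat, in particular every single point, is a wedge of $V$.*

**Proof** (a) Take an affine $h$ that vanishes on the flat and nowhere else on $V$. Add the same large multiple of $h$ to $g$ and $g'$. Their values on the flat are unchanged, and their signs agree on the rest of $V$.

(b) Choose $a_j\le b_j$ outside $w\cdot Z_j$ with $B_j=\{x\in Z_j:a_j<w\cdot x<b_j\}$. By independence, there are affine functions $a,b$ with $a(y_j)=a_j$ and $b(y_j)=b_j$. The functions $w\cdot x-a(\pi x)$ and $w\cdot x-b(\pi x)$ define the required wedge on $Z_1\cup\dots\cup Z_k$. This union is a flat of $V$, so (a) applies.

(c) Apply (b) with $\pi$ the identity. □

**Definition 3 (Cell system)** *A $(p,Q,\lambda)$-system on $V$, with $\lambda\ge1$, consists of vectors $w_1,\dots,w_p$ and, for each $i$, a partition of $V$ into at most $Q$ $w_i$-segments, called cells. Any two distinct points must share a cell for at most $\lambda$ indices $i$.*

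## 3. Algorithm

Let $0<\gamma\le1$, $X\subset[q]^n$ and $N\ge q^{1+\gamma}$. It is assumed that $N$ exceeds a constant depending only on $\gamma$. Smaller sets are handled by appending one wedge per error. The parameters are

$$\ell=\lceil\log^2N\rceil,\qquad k=\max\Big\{1,\Big\lfloor\frac{\log_qN}{3000}\Big\rfloor\Big\},\qquad M=\begin{cases}1,&k=1,\\ q^{300k},&k\ge2,\end{cases} \tag{2}$$

and a prime $p$ with $N^{\gamma/10}<p\le2N^{\gamma/10}$. For an error density $\rho\in[1/\ell,1/2]$, put

$$m(\rho)=\Big\lfloor\frac{\log p}{2\lceil\log(1/\rho)\rceil}\Big\rfloor,\qquad G(\rho)=\int_{1/\ell}^{\rho}\frac{dt}{m(t)}. \tag{3}$$

Since $N$ is large and $\lfloor a\rfloor\ge a/2$ for $a\ge1$,

$$1\le m(\rho)\le\ell,\qquad \rho^{-m(\rho)}\le\sqrt p,\qquad G(1/2)\le\sum_{j\ge2}2^{-j}\frac{4j}{\log p}=\frac6{\log p}. \tag{4}$$

The algorithm is given in Table 1. It calls a procedure, the *sweep*, whose basic operation is *thinning*.

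**Table 1.** The learning algorithm.

| Step | Action |
|---|---|
| 1 | While more than $N/\ell$ samples remain, remove a flat of the remaining set by Lemma 1 below, with $t=\ell$. This flat is either elementary with $\ell$ points, or has dimension at most $289\ell$ and at least $N/(24\ell^2)$ points. |
| 2 | Call the remainder $X_0$. Number the removed flats $X_1,\dots,X_r$ in reverse order of removal. |
| 3 | Correct the errors in $X_0$ one at a time. |
| 4 | For $i=1,\dots,r$, let $T$ be the current error set within $X_i$, and perform 4a or 4b. Extend each wedge of $X_i$ to $X_0\cup\dots\cup X_i$ by Property 1(a). |
| 4a | If $X_i$ is of the first kind, append $T$. |
| 4b | Otherwise, keep at most $289\ell$ coordinates that distinguish the points of $X_i$. Draw a uniformly random $S\subset X_i$, and sweep both $S$ and the symmetric difference $S\triangle T$. |

**Thinning.** Let $V$ have a $(p,Q,\lambda)$-system, and let $Z\subset V$. At density $\rho$, write $m=m(\rho)$. Cut the intersection of each cell with $Z$ into consecutive *blocks* of exactly $m$ points, leaving fewer than $m$ points unused. Let $\Pi_i$ be the family of blocks with index $i$. Each is a $w_i$-segment of $Z$, ordered by $w_i$. Blocks with different indices are counted separately.

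For $A\subset Z$ and a point $x$ of a block $B$, define

$$U_{B,x}(A)=\prod_{\substack{b\in B\\ b<x}}\frac{\mathbf 1[b\notin A]}{1-\rho}\prod_{\substack{b\in B\\ b>x}}\frac{\mathbf 1[b\in A]}{\rho}.$$

For every $x\in Z$, define

$$R_x(A)=1-\frac1p\sum_{B\ni x}U_{B,x}(A). \tag{5}$$

Neither quantity depends on whether $x\in A$.

Thinning from $\rho^+$ to $\rho^-$ is a Markov jump process on the subsets $A$ of $Z$. The parameter $\rho$ decreases at unit speed, and the jumps are as follows:

- A block $B\subset A$ is deleted at rate $\rho^{-m}/p$.
- A point $x\in A$ is deleted at rate $\max\{R_x,0\}/\rho$.
- A point $x\notin A$ is inserted at rate $\max\{-R_x,0\}/(1-\rho)$.

Jumps of the last two kinds are called *corrections*.

**Sweep.** The sweep of a set $A\subset V$ is given in Table 2. In Step 4b, $V$ is $X_i$ in the retained coordinates, with the cell system of Lemma 2 below. The projection onto the first $d$ coordinates is denoted by $\pi_d$. The sweep first makes a plan that does not depend on $A$, and then executes it backwards. Whenever two neurons are appended, $A$ is updated by their effect on all of $V$.

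**Table 2.** The sweep.

| Step | Action |
|---|---|
| P1 | Make all points of $V$ active, and give them the level $1/\ell$. |
| P2 | For $d=0,1,\dots$ up to the number of coordinates, repeat P3–P5 while the active set has at least $M$ fibers under $\pi_d$. Each repetition is a *stage*. |
| P3 | Choose fibers $Z_1,\dots,Z_k$ over an elementary flat of the projected active set. Let $\rho_j^-$ be the level of $Z_j$. |
| P4 | Put $u=\min_j\lvert Z_j\rvert\,(G(1/2)-G(\rho_j^-))$. Raise the level of each $Z_j$ to the value $\rho_j^+$ with $\lvert Z_j\rvert\,(G(\rho_j^+)-G(\rho_j^-))=u$. |
| P5 | Deactivate the fibers that have reached level $1/2$. |
| E1 | For each point still active, redraw its membership in $A$ with probability equal to its level. Append the point if its membership changes. |
| E2 | Perform E3–E4 for each stage, in reverse order of planning. |
| E3 | Independently for each $j$, thin a copy of $A\cap Z_j$ from $\rho_j^+$ to $\rho_j^-$. Append every correction as a single-point wedge of $V$. |
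| E4 | For each index $i$, arrange the deleted blocks in as few groups as possible, with at most one block per fiber in each group. By Property 1(b), append each group as a wedge of the set that was active at P3. |
| E5 | Append the points remaining in $A$ one at a time. |

The level of $Z_j$ in P3 is well defined, since levels change only on whole fibers and the fibers are refined as $d$ grows. Every stage deactivates at least one fiber, so planning ends. At its end the fibers are single points, and fewer than $M$ points are active. If $k=1$, there is exactly one stage, with $Z_1=V$.

### 3.1. Convergence of the algorithm

Call two points of a finite set *partners* if their line contains a third point of the set. The following result is Theorem 1.9 in the arXiv version of [10]:

> If every point of a finite set $P\subset\mathbb C^d$ has at least $\delta(|P|-1)$ partners, where $\delta>0$, then $P$ has affine dimension at most $12/\delta$.

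It applies to finite projective sets by choosing an affine chart. The first lemma uses it to supply the flats of Steps 1 and P3. The existence of large elementary flats goes back to Bonnice and Edelstein [12], but an efficient search is needed here. The projection and pruning in the proof follow [13].

**Lemma 1** *Let $t\ge1$ be an integer, and let $Y\subset\mathbb Q^n$ have $s\ge4t$ points. In polynomial time one can find either an elementary flat of $Y$ with $t$ points, or an affine subspace of dimension at most $289t$ containing at least $s/(24t)$ points of $Y$. If $Y\subset[q]^n$ and $s\ge q^{300t}$, the first outcome occurs.*

**Proof** An elementary flat $F$ is grown from the empty set. Replace each $y$ by $(1,y)$ and take the quotient by the span of the vectors coming from $F$. The points of $Y\setminus F$ have nonzero images, which define a set $P$ of at most $s$ projective points. Call $y$ *clean* if no other point of $Y\setminus F$ has the same projective image. Adding a clean point to $F$ gives another elementary flat.

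Initially all points are clean. While $|F|<t$ and some clean point $e$ has an image with fewer than $s/(4t)$ partners in $P$, add $e$ to $F$. Another clean point stays clean unless its image is one of these partners. Hence at least $s-t(s/(4t)+1)\ge s/2$ points are always clean.

Suppose that the procedure stops with $|F|<t$. Then $P$ has at least $s^2/(8t)$ ordered pairs of partners. Repeatedly delete any point with fewer than $s/(24t)$ partners in the current set. Deleting a point with $a$ partners destroys $2a$ ordered pairs containing it, and at most $a$ other pairs, which lie on three-point lines through it. Each deletion therefore destroys fewer than $s/(8t)$ pairs, so a nonempty set $P'$ survives.

Every point of $P'$ has at least $s/(24t)$ partners in $P'$. Thus $|P'|\ge s/(24t)$, and the quoted theorem bounds its projective dimension by $288t$. Its preimage lies in an affine subspace of dimension at most $288t+|F|\le289t$.

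Finally, the points of a $d$-dimensional affine subspace are distinguished by some $d$ coordinates, so it contains at most $q^d$ points of $[q]^n$. For $Y\subset[q]^n$, the second outcome thus implies $s\le24t\,q^{289t}<q^{300t}$. □

The cell systems come from the usual polynomial evaluation hash.

**Lemma 2** *For every prime $p$, every $V\subset[q]^n$ has a $(p,npq,n)$-system.*

**Proof** For $1\le i\le p$, let $v_i\in[p]^n$ be $(1,i,\dots,i^{n-1})$ reduced modulo $p$. The cells are the level sets of the integer $v_i\cdot x$, and there are at most $npq$ of them. The vector $w_i=q^nv_i+(1,q,\dots,q^{n-1})$ orders $V$ strictly, first by $v_i\cdot x$, so the cells are $w_i$-segments.

For $x\ne x'$, divide $x-x'$ by the greatest common divisor of its entries, obtaining $c$. The polynomial $\sum_jc_j\tau^{j-1}$ is nonzero modulo $p$. If $x$ and $x'$ share a cell of index $i$, then $v_i\cdot c=0$, so $i$ is one of its at most $n-1$ roots. □

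Let $\mu_\rho$ be the law of a random set containing each point independently with probability $\rho$. The next lemma shows that thinning follows these laws exactly while making few corrections.

**Lemma 3** *Start thinning on $Z$ with law $\mu_{\rho^+}$, and let $\xi_i$ be the number of block deletions with index $i$.*

- *(a) At each density $\rho$, the state has law $\mu_\rho$.*
- *(b) The expected number of corrections is at most $(\rho^+-\rho^-)\big(\ell Q+|Z|\sqrt{\ell\lambda}\,p^{-1/4}\big)$.*
- *(c) $\mathbb E\xi_i\le|Z|\,(G(\rho^+)-G(\rho^-))/p$ and $\mathbb E|\xi_i-\mathbb E\xi_i|\le2\sqrt{|Z|/p}$.*

**Proof** (a) For a real function $f$ on the subsets of $Z$, put $\partial_xf(A)=f(A\cup\{x\})-f(A\setminus\{x\})$. Write $\mathbb E_\rho$ for expectation under $\mu_\rho$. Differentiating the product measure gives the Margulis–Russo formula

$$\frac d{d\rho}\mathbb E_\rho f=\sum_x\mathbb E_\rho\,\partial_xf. \tag{6}$$

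For each block $B$,

$$\rho^{-m}\,\mathbb E_\rho\big[\mathbf 1[B\subset A]\,(f(A\setminus B)-f(A))\big]=\mathbb E_\rho\big[f(A\setminus B)-f(A\cup B)\big]=-\sum_{x\in B}\mathbb E_\rho[U_{B,x}\,\partial_xf]. \tag{7}$$

For the last equality, delete the points of $B$ in increasing order and telescope. When $x$ is deleted, the earlier points are absent and the later ones are present. Multiplication by $U_{B,x}$ is exactly conditioning on this event.

Let $L_\rho$ be the generator of the process. Since $R_x$ and $\partial_xf$ do not depend on the membership of $x$, the two corrections at $x$ together contribute $-\mathbb E_\rho[R_x\partial_xf]$ to $\mathbb E_\rho L_\rho f$. Eqs. (5)–(7) give

$$\mathbb E_\rho L_\rho f=-\sum_x\mathbb E_\rho\Big[\Big(R_x+\frac1p\sum_{B\ni x}U_{B,x}\Big)\partial_xf\Big]=-\frac d{d\rho}\mathbb E_\rho f.$$

As $\rho$ decreases at unit speed, $\mu_\rho$ satisfies the forward equation of the process. This is a finite linear system with bounded, piecewise continuous coefficients, so its solution is unique.

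(b) By (a), the expected correction rate is $\sum_x\mathbb E_\rho|R_x|$. Let $d_x\le p$ be the number of blocks containing $x$. Each $U_{B,x}$ has mean 1 and lies in $[0,\sqrt p]$, by Eq. (4) and $\rho\le1/2$. Hence the covariance of any two of them is at most $\sqrt p$.

The variables $U_{B,x}$ and $U_{B',x}$ are independent unless $B$ and $B'$ share a point other than $x$. For a given $B$, this happens for at most $m\lambda$ blocks $B'\ni x$. The variance of $\sum_{B\ni x}U_{B,x}$ is therefore at most $m\lambda p^{3/2}$, and

$$\mathbb E_\rho|R_x|\le1-\frac{d_x}p+\sqrt{m\lambda}\,p^{-1/4}.$$

Each $\Pi_i$ misses at most $mQ$ points, so $\sum_x(1-d_x/p)\le mQ$. Sum over $x$, use $m\le\ell$, and integrate.

(c) The blocks in $\Pi_i$ are disjoint. By (a), the number of them contained in $A$ is binomial with parameters $|\Pi_i|$ and $\rho^m$. Their total deletion rate thus has mean $|\Pi_i|/p\le|Z|/(mp)$ and standard deviation at most $\sqrt{|Z|\rho^{-m}}/p\le\sqrt{|Z|/p}$.

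Let $\Lambda_i$ be the integral of this rate. Then $\mathbb E\xi_i=\mathbb E\Lambda_i$, which gives the first bound. Also, $\mathbb E|\Lambda_i-\mathbb E\Lambda_i|\le\sqrt{|Z|/p}$. The martingale identity for a counting process with bounded intensity gives $\mathbb E(\xi_i-\Lambda_i)^2=\mathbb E\Lambda_i\le|Z|/p$. The second bound follows from the Cauchy–Schwarz and triangle inequalities. □

**Lemma 4** *Let $V$ have at most $N$ points and a $(p,Q,\lambda)$-system, and let its plan have $J$ stages. The sweep always changes the output on $V$ exactly on its input set. For a uniformly random input set, the expected number of wedges is at most*

$$\frac{6|V|}{k\log p}+\frac{|V|}\ell+D,\qquad\text{where}\quad D=M+Jk\big(2\sqrt{pN}+\ell Q\big)+N\sqrt{\ell\lambda}\,p^{-1/4}. \tag{8}$$

**Proof** The first statement holds because $A$ records every change and is empty after E5.

The following invariant is claimed. Just before a stage is executed, the memberships in $A$ are independent, and their probabilities are the levels just after that stage was planned. Step E1 establishes this for the last planned stage, because inactive points have level $1/2$.

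Consider a stage, and let $V'$ be the active set at its Step P3. On each $Z_j$, the appended wedges have the same net effect as thinning. By Lemma 3(a), the probability there falls from $\rho_j^+$ to $\rho_j^-$. The rest of $V'$ is untouched.

The change on $V\setminus V'$ is determined by the thinning runs, which are independent of $A\setminus V'$. The set $A\setminus V'$ is uniformly random. Conditionally on the runs and on $A\cap V'$, it is changed by a fixed symmetric difference, so it remains uniform. This proves the invariant.

Let $\xi_{j,i}$ count the deleted blocks of index $i$ in $Z_j$. By Lemma 3(c) and P4, the expected number of wedges in E4 is

$$\sum_{i=1}^p\mathbb E\max_j\xi_{j,i}\le\sum_{i=1}^p\Big(\frac up+\sum_{j=1}^k\mathbb E|\xi_{j,i}-\mathbb E\xi_{j,i}|\Big)\le u+2k\sqrt{pN}.$$

Planning the stage raises $\sum_{x\in V}G(\text{level of }x)$ by $ku$. This sum starts at 0 and never exceeds $|V|G(1/2)$. By Eq. (4), the values of $u$ over all stages add up to at most $6|V|/(k\log p)$.

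Likewise, the values $|Z_j|(\rho_j^+-\rho_j^-)$ add up to at most $|V|/2$. Lemma 3(b) then bounds the expected number of corrections by $Jk\ell Q+N\sqrt{\ell\lambda}\,p^{-1/4}$. Step E1 uses fewer than $M$ wedges. Before E5 the set $A$ has law $\mu_{1/\ell}$, so that step uses $|V|/\ell$ wedges on average. □

**Theorem 1** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $q\ge2$ and $n\ge1$, and let $X\subset[q]^n$ have $N\ge q^{1+\gamma}$ points with arbitrary desired outputs. The algorithm of Table 1 always reaches zero output error, and with probability at least $1/2$ it uses at most*

$$C_\gamma\,\frac{N\log q}{\log^2N} \tag{9}$$

*neurons. A correct cascade within this bound is found in expected time polynomial in $N$ and $n$.*

**Proof** Step 4 changes the output on $X_0\cup\dots\cup X_i$ exactly on $T$. In Step 4b this follows from Lemma 4 and $S\triangle(S\triangle T)=T$. By induction on $i$, the final error is zero.

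Consider a flat treated in Step 4b, with $n'\le289\ell$ retained coordinates. Lemma 2 gives $Q=n'pq$ and $\lambda=n'$. There are 2 cases.

1. If $k=1$, then $J=M=1$. Since $q\le N^{1/(1+\gamma)}\le N^{1-\gamma/2}$, one has $Q\le N^{1-2\gamma/5+o(1)}$.
2. If $k\ge2$, then $q\le N^{1/6000}$ and $M\le N^{1/10}$. There is no stage at $d=0$. Each later value of $d$ starts with fewer than $qM$ fibers, so it has fewer than $qM$ stages. Hence $J\le n'qM\le N^{0.11}$, and also $Q\le N^{0.11}$.

In both cases $k,\ell,\lambda=N^{o(1)}$, $\sqrt{pN}\le2N^{0.55}$ and $p^{-1/4}\le N^{-\gamma/40}$. These estimates are uniform in $q$ and $n$. Thus $D\le N^{1-\gamma/50}$ once $N$ is large in terms of $\gamma$.

Each of $S$ and $S\triangle T$ is uniformly distributed, so Eq. (8) applies to both sweeps. Step 4b occurs at most $24\ell^2$ times. Steps 3 and 4a use at most $N/\ell$ wedges each. The expected total number of wedges is at most

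$$\frac{12N}{k\log p}+\frac{4N}\ell+48\ell^2N^{1-\gamma/50}\le\frac{12N}{k\log p}+\frac{5N}\ell .$$

Since $k\ge(\log_qN)/6000$ and $\log p\ge(\gamma/10)\log N$, this is $O_\gamma(N\log q/\log^2N)$. Each wedge costs two neurons, so Markov's inequality gives Eq. (9). Small values of $N$ are absorbed into $C_\gamma$. The running time is established in Section 5. □

### 3.2. Optimality of the network size

The lower bound is the standard counting argument [6, 14].

**Theorem 2** *Every set of $N$ points in $\mathbb R^n$ has desired outputs requiring at least $N/(n\log N+1)$ neurons. Consequently, for all $N\ge q\ge2$, some training set of $N$ points with coordinates in $[q]$ requires at least $N\log q/(3\log^2N)$ neurons.*

**Proof** One neuron realizes at most $2\sum_{i=0}^n\binom{N-1}i\le2N^n$ dichotomies of the points [14]. A cascade can be padded with constant neurons, so those with at most $K$ neurons realize at most $(2N^n)^K$ dichotomies. Realizing all $2^N$ requires $K(n\log N+1)\ge N$.

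For the second statement, take any $N$ points of $[q]^n$ with $n=\lceil\log_qN\rceil\le2\log_qN$. □

Theorem 1 fails for $\gamma=0$. The $N=q$ points of $[q]\subset\mathbb R$ with alternating outputs require $N-1$ neurons, since each neuron changes its value at most once along the line.

## 4. Example problems

### 4.1. Boolean functions

Take $q=2$ and $\gamma=1$. A Boolean function specified on any $N\ge4$ inputs is realized by $O(N/\log^2N)$ neurons, with an absolute constant. No assumption is made on the number of variables or the density of the samples. If $N\ge2^{cn}$ for a fixed $c>0$, Theorem 2 shows that this is the correct order for the hardest outputs on *each* such sample set. The case $N=2^n$ recovers the order that follows from [9].

### 4.2. Planar grids

Take $X=[q]^2$ and $\gamma=1$. Every black and white $q\times q$ image is an exclusive-or of $O(q^2/\log q)$ half-planes, and some images require this order.

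Covering the black points cannot give this bound. Let the black points be those with both coordinates even. The segment joining two of them contains a white point, reached by one primitive lattice step from either end. A cover by lines or other convex sets free of white points therefore needs at least $q^2/4$ sets. The algorithm avoids this obstruction because its wedges may cancel one another.

### 4.3. Real-valued samples

Collinear points show that some hypothesis is necessary for real inputs. A bound on the ratio of distances is enough.

**Theorem 3** *Let $0<\gamma\le1$, and let $X\subset\mathbb R^n$ have $N\ge2$ points. Suppose that the ratio $\Delta$ of the largest to the smallest Euclidean distance between distinct samples is at most $N^{1-\gamma}$. Then any desired outputs are realized by a cascade of $O_\gamma(N/\log N)$ neurons.*

**Proof** It may be assumed that $N$ is large and that the smallest distance is 1. Take $\ell$ and $p$ as in Section 3, and draw independent standard Gaussian vectors $w_1,\dots,w_p$. Almost surely each orders $X$ strictly. Let the cells be the level sets of $\lfloor p\,w_i\cdot x\rfloor$.

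Two given points share a cell of index $i$ with probability at most $1/p$. They do so for at least $\ell$ indices with probability at most $\binom p\ell p^{-\ell}\le1/\ell!$. Also, $|w_i\cdot(x-x')|>\ell\Delta$ has probability at most $2e^{-\ell^2/2}$. By a union bound, $X$ has a $(p,\,p\ell\Delta+2,\,\ell)$-system.

Let $T$ be the set of samples with desired output 1. Sweep $S$ and $S\triangle T$ for a uniformly random $S$, with $k=M=1$. The plan has one stage and needs no grid structure. In Eq. (8), $D\le N^{1-\gamma/50}$. The expected number of wedges is therefore $O_\gamma(N/\log N)$, and some outcome attains this bound. □

In each fixed dimension, Theorem 2 shows that this order is optimal for the hardest outputs on every sample set satisfying the hypothesis.

## 5. Implementation

This section completes the proof of Theorem 1 by bounding the running time.

### 5.1. Weights and planning

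Lemmas 1 and 2 and Property 1 require only sorting and rational linear algebra. In Property 1(a), let $h_1,\dots,h_s$ be a basis of the affine functions vanishing on the flat, and take $h=\sum_i\tau^{i-1}h_i$. Each sample outside the flat excludes fewer than $s$ integers $\tau$, so a suitable $\tau$ is found quickly.

Each neuron passes through Property 1(a) at most twice, and its weights are computed from the samples and the vectors $w_i$, not from earlier weights. After denominators are cleared, all weights are integers of polynomial bit length.

The function $G$ is piecewise linear with rational data. If the values $G(\text{level})$ are stored, each stage multiplies their common denominator by at most $N^k$. Planning is therefore exact and takes polynomial time.

### 5.2. Simulation of thinning

There are $O(\log\ell)$ intervals on which $m$ is constant. On each of them, $0\le U_{B,x}\le\sqrt p$ and $|dU_{B,x}/d\rho|\le\ell^2\sqrt p$. Hence, in every state, both the sum of the jump rates and the sum of their Lipschitz constants in $\rho$ are at most $N\sqrt p\,\ell^{O(1)}\le N^2$.

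Divide each interval into $N^{10}$ equal steps. In each step make at most one jump, with probability equal to its rate times the step length, rounded down to $\lceil30\log N\rceil$ binary places. A step can be coupled with the exact process with failure probability $O(N^{-16})$. There are at most $N$ thinning runs, so the simulated and exact algorithms produce the same jumps with probability $1-o(1)$.

The simulated algorithm takes polynomial time, and Step E5 makes its output correct for all random choices. For large $N$, it satisfies Eq. (9) with probability at least $1/3$. Repeating it until Eq. (9) holds takes at most 3 trials on average. □

## 6. Conclusion

The finite convergence theorem of [3] has been strengthened to a size bound of optimal worst-case order for quantized samples. For fixed $\gamma>0$ and $N\ge q^{1+\gamma}$ samples with coordinates in $[q]$, that order is $N\log q/\log^2N$, and it is attained in expected polynomial time in any dimension. Real samples with distance ratio at most $N^{1-\gamma}$ admit cascades of order $N/\log N$.

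The results are asymptotic. The constants are large, and no advantage is claimed at the sample sizes used in the experiments of [3]. The best leading constant, and the worst-case size when $N>q$ but $N=q^{1+o(1)}$, are not determined here.
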